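# An exact growth condition for global convergence of the nonmonotone Armijo line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Shi and Wang proved that their max-type nonmonotone Armijo line search is globally convergent, in the sense that the slopes along the search directions have lower limit zero, when the objective is bounded below, its gradient is uniformly continuous, and the Lipschitz estimates $L_k$ lie between two positive constants. We relax the last condition to $\sum 1/L_k=\infty$ and replace uniform continuity by an integral test on the growth at infinity of a concave local modulus of continuity. For every memory length $M$, the test is necessary and sufficient for convergence on the class of functions that are bounded below and have the given modulus. If the gradient has Lipschitz constant $H(R)\ge1$ on the ball of radius $R$, with $H$ nondecreasing, the test reads $\int^\infty H(R)^{-(1-2^{-M})}dR=\infty$. For power growth, $M\ge1$, arbitrary descent directions and $L_k$ bounded above, we prove matching upper and lower bounds on the number of iterations. We also show that steepest descent with memory and a constant trial step can fail on a nonnegative polynomial in two variables. A small random perturbation of $L_k$ restores convergence, almost surely, for every polynomial that is bounded below.

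**Keywords** Unconstrained optimization · Nonmonotone line search · Global convergence · Unbounded level sets

**Mathematics Subject Classifications** 90C30 · 65K05 · 49M37

## 1 Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. A descent method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad g_k^Td_k<0. \tag{2}$$

Its unit direction, slope and step length are

$$v_k=\frac{d_k}{\|d_k\|},\qquad \theta_k=-g_k^Tv_k,\qquad t_k=\|x_{k+1}-x_k\|. \tag{3}$$

Three well-known backtracking rules accept $\alpha$ when $f(x_k+\alpha d_k)$ is at most a reference value plus $\sigma\alpha g_k^Td_k$.

(A) **Armijo [1].** The reference value is $f_k$.

(B) **Max rule [7].** Given a memory length $M\ge0$, the reference value is

$$F_k=\max_{0\le j\le m(k)}f_{k-j},\qquad m(0)=0,\quad 0\le m(k)\le\min\{m(k-1)+1,M\}. \tag{4}$$

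(C) **Average rule [16].** The reference value is a weighted mean of $f_0,\dots,f_k$.

Shi and Wang [13] modified rule (B) by means of estimates $L_k$ of the Lipschitz constant of $g$. Their main theorem [13, Theorem 3.1] states that, for arbitrary descent directions,

$$\liminf_{k\to\infty}\theta_k=0. \tag{5}$$

It assumes that $f$ is bounded below, that $g$ is uniformly continuous on an open convex set containing the initial level set, and that

$$0<u_0\le L_k\le U_0. \tag{6}$$

Uniform continuity is a serious restriction when the level set is unbounded. It fails for quartics as simple as $(xy-1)^2$.

Other analyses of the max rule also rely on a uniform hypothesis or on an accumulation point. Grippo et al. [7] assumed a compact level set. Dai [5] assumed a Lipschitz gradient, as did Cartis et al. [4] for their $O(\epsilon^{-2})$ complexity bound. For proximal gradient methods, Kanzow and Mehlitz [9] proved that accumulation points are stationary without a Lipschitz condition, assuming that the objective is uniformly continuous on the level set. Jia and Wang [8] recently reached this conclusion for locally Lipschitz gradients, matching De Marchi's result [6] for the average rule. The Kurdyka–Łojasiewicz analyses in [8, 10, 12] need an accumulation point as well.

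Runs that escape to infinity with gradients bounded away from zero were constructed by Patel and Berahas [11] and by Varner and Patel [15], for methods that never evaluate the objective. To our knowledge, it was not known how much growth of the curvature the max rule can tolerate before this happens.

In this paper we answer that question. Theorem 3.1 gives an integral test that is necessary and sufficient for (5) on the class of functions that are bounded below and have a prescribed concave local modulus. It also replaces (6) by $\sum1/L_k=\infty$, and it contains the theorem of [13] as a special case. For example, the Lipschitz constant on the ball of radius $R$ may grow like $R^p$ exactly when

$$p\,(1-2^{-M})\le1. \tag{7}$$

Thus quadratic growth is admissible for $M=1$ but not for $M=2$.

Section 2 recalls the line search and Section 3 proves the integral test. Section 4 bounds the number of iterations under power growth and determines the degrees of polynomials for which (5) is guaranteed. Section 5 gives two choices of $L_k$ that need no growth condition, and a polynomial on which steepest descent with constant $L_k$ fails.

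## 2 Nonmonotone Armijo line search

Let $\mathcal L=\{x: f(x)\le f_0\}$. By a *modulus* we mean a function $\omega:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in both variables, and continuous and concave in the second. We do not require $\omega(R,0)=0$. The first two assumptions below are those of [13], and the third will replace the second.

- (H1) $f$ is bounded below. We put $\Delta=f_0-\inf f$.
- (H2) $g$ is uniformly continuous on an open convex set containing $\mathcal L$.
- (H2)$_\omega$ There is $A\ge1$ such that, for all $R\geq0$ and all $x,y\in\mathcal L$ with $\|x\|,\|y\|\le R$,

$$f(y)\le f(x)+g(x)^T(y-x)+A\|y-x\|\,\omega(R,\|y-x\|). \tag{8}$$

**Remark 2.1** Inequality (8) holds if $\|g(x)-g(y)\|\le A\,\omega(R,\|x-y\|)$ on the ball of radius $R$. Every $C^1$ function therefore satisfies it for some modulus, for instance $\omega(R,t)=\max_{\|x\|\le R}\|g(x)\|$. Under (H2), cutting a segment into short pieces gives $\|g(x)-g(y)\|\le A(1+\|x-y\|)$ on the convex set. Hence (H2) implies (H2)$_\omega$ with $\omega(R,t)=1+t$.

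(D) **Modified nonmonotone Armijo line search [13].** Fix $\sigma\in(0,\frac12)$, $\rho\in(0,1)$, $\mu\in[0,2)$ and $M\ge0$. Given $L_k>0$, put $s_k=-g_k^Td_k/(L_k\|d_k\|^2)$. Then $\alpha_k$ is the first of $s_k,s_k\rho,s_k\rho^2,\dots$ that satisfies

$$f(x_k+\alpha d_k)\le F_k+\sigma\alpha\Big[g_k^Td_k+\tfrac12\alpha\mu L_k\|d_k\|^2\Big]. \tag{9}$$

**Algorithm (D)** Choose $x_0$ and set $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Choose a descent direction $d_k$, a number $L_k>0$ and $m(k)$ as in (4). Compute $\alpha_k$ by (D) and $x_{k+1}$ by (2).

Step 3. Increase $k$ by one and return to Step 1.

**Remark 2.2** The case $\mu=0$ is rule (B). The term $+1$ in (4) is missing from formula (15) of [13], although it is used in the proof of Corollary 3.1 there. Our form covers both readings. We call $m(k)=\min\{k,M\}$ *full memory*.

We collect some elementary facts. The trial lengths at iteration $k$ are $\rho^j\theta_k/L_k$, $j\ge0$. With $\kappa=\sigma(1-\mu/2)$, the accepted step satisfies

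$$f_{k+1}\le F_k-\kappa\theta_kt_k. \tag{10}$$

A trial length $t$

$$\text{passes if } f(x_k+tv_k)\le F_k-\sigma\theta_kt,\qquad\text{and fails if } f(x_k+tv_k)\ge F_k. \tag{11}$$

In particular the search is finite. If $t_k<\theta_k/L_k$, then $t_k/\rho$ has failed, so

$$f(x_k+\rho^{-1}t_kv_k)>f_k-\sigma\rho^{-1}\theta_kt_k. \tag{12}$$

By (4) and (10), $F_k$ is nonincreasing and $x_k\in\mathcal L$. Put $D_k=F_k-F_{k+M+1}$ and $S_k=\sum_{j<k}t_j$. Under (H1),

$$\sum_kD_k\le(M+1)\Delta,\qquad \kappa\theta_kt_k\le\Delta. \tag{13}$$

For a fixed $k$, define the *gaps* $e_i=F_k-f_{k+i+1}$, $0\le i\le M$. From (4), (10) and $F_{k+i}\le F_k$ we obtain

$$D_k\ge\min_{0\le i\le M}e_i,\qquad e_i\ge\kappa\theta_{k+i}t_{k+i},\qquad e_{i-1}-e_i=f_{k+i+1}-f_{k+i}\ \ (i\ge1). \tag{14}$$

Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3 Global convergence

For a modulus $\omega$, let $\psi_R(t)=t(1+\omega(R,t))$. This is an increasing bijection of $[0,\infty)$, and $\psi_R(\gamma t)\le\gamma\psi_R(t)$ for $0\le\gamma\le1$. Define

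$$\lambda_0(R)=1,\qquad \psi_R(\lambda_i(R))=\lambda_{i-1}(R)\quad(i\ge1). \tag{15}$$

The numbers $\lambda_i(R)$ are positive and nonincreasing in $i$ and in $R$. Our growth condition is

$$\int_0^\infty\lambda_M(R)\,dR=\infty. \tag{16}$$

**Theorem 3.1** *Fix a modulus $\omega$ and the parameters $\sigma,\rho,\mu,M$.*

(i) *Assume (H1), (H2)$_\omega$ and (16). Then every infinite run of Algorithm (D) with $\sum_k1/L_k=\infty$ satisfies (5).*

(ii) *Suppose that (16) fails. Then there are a bounded function $f\in C^\infty(R^1)$ and a constant $A$ with*

$$|f'(x)-f'(y)|\le A\,\omega(R,|x-y|)\quad\text{whenever }|x|,|y|\le R, \tag{17}$$

*and a starting point, such that the run with $d_k=-g_k$, $L_k\equiv1$ and full memory has $|g_k|\ge1$ for all $k$.*

(iii) *If a prescribed sequence $\{L_k\}$ has $\sum_k1/L_k<\infty$, then (5) fails for $f(x)=\sqrt{1+x^2}$ and a suitable starting point.*

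Under (H2), Remark 2.1 gives a modulus for which $\lambda_M$ is constant. Part (i) therefore contains [13, Theorem 3.1]. For $M=0$, condition (16) always holds, and the proof reduces to the familiar finite-length argument for monotone methods. The condition on $\{L_k\}$ is the analogue of a classical condition on model Hessians in trust region methods [14].

We need two lemmas. The first compares a step with the decrease of $F_k$ over $M+1$ iterations. Passing information through the memory window goes back to [7], and Jia and Wang [8, Proposition 5.1] proved a comparison of this kind on bounded sets. Here we need a bound that is linear in the step length and has the right dependence on the radius.

**Lemma 3.1** *Assume (H2)$_\omega$ and let $0<\epsilon\le1$. Suppose that $\theta_k,\dots,\theta_{k+M}\ge\epsilon$ and that $x_k,\dots,x_{k+M+1}$ have norm at most $R$. Then, with $b=\kappa\epsilon/A$,*

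$$D_k\ge b^M\min\{1,\kappa\epsilon t_k\}\,\lambda_M(R).$$

*Proof* Let $1\le i\le M$. By (14), $At_{k+i}\le e_i/b$. Since $d_{k+i}$ is a descent direction and $b<1$, (8) and (14) give

$$e_{i-1}\le e_i+At_{k+i}\,\omega(R,t_{k+i})\le\psi_R(e_i/b).$$

Put $\gamma=\min\{1,\kappa\epsilon t_k\}$. We claim that $e_i\ge b^i\gamma\lambda_i(R)$ for $0\le i\le M$. The case $i=0$ follows from (14). If the claim holds for $i-1$, then

$$\psi_R(e_i/b)\ge b^{i-1}\gamma\,\psi_R(\lambda_i(R))\ge\psi_R\big(b^{i-1}\gamma\lambda_i(R)\big),$$

which gives it for $i$. The lemma follows from $D_k\ge\min_ie_i$. □

**Lemma 3.2** *If $\theta_k\ge\epsilon>0$ for all $k$ and $\sum_kt_k<\infty$, then $t_k=\theta_k/L_k$ for all large $k$. Consequently $\sum_k1/L_k<\infty$.*

*Proof* The iterates converge to some $\bar x$, and $t_k\to0$. If $t_k<\theta_k/L_k$, then (12) and the mean value theorem give a point $\tilde x_k$ within distance $t_k/\rho$ of $x_k$ such that

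$$(g(\tilde x_k)-g_k)^Tv_k>(1-\sigma)\epsilon.$$

As $g$ is continuous at $\bar x$, this happens only finitely often. For the other $k$ we have $1/L_k\le t_k/\epsilon$. □

*Proof of Theorem 3.1* (i) If (5) fails, there is $\epsilon\in(0,1]$ with $\theta_k\ge\epsilon$ for all $k$. By (13), $t_k\le T:=\Delta/(\kappa\epsilon)$ and $\min\{1,\kappa\epsilon t_k\}\ge\kappa\epsilon t_k/(1+\Delta)$. Put $a=\|x_0\|+(M+1)T$. Lemma 3.1 with $R=a+S_k$ yields

$$D_k\ge c\,t_k\lambda_M(a+S_k)\ge c\int_{S_k}^{S_{k+1}}\lambda_M(a+s)\,ds.$$

By (13) and (16), $\{S_k\}$ is bounded. Lemma 3.2 now contradicts $\sum1/L_k=\infty$.

(ii) We prescribe values and slopes at the intended iterates, as in the one-dimensional examples of [3, 11, 15]. The run will consist of cycles. In each cycle one long step goes down, and $M$ short steps climb back almost to the previous level.

*Scales.* Since (16) fails, $M\ge1$ and $\lambda_M(R)\to0$ as $R\to\infty$. Write

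$$w_i=1+\omega(R,\lambda_i)=\lambda_{i-1}/\lambda_i,\qquad 1\le i\le M.$$

For $i\ge2$, concavity gives $\omega(R,\lambda_{i-1})\le w_i\,\omega(R,\lambda_i)$, so $w_{i-1}\le w_i^2$. Hence $1/\lambda_M=w_1\cdots w_M\le w_M^{2^M-1}$. It follows that $w_1\ge\dots\ge w_M\to\infty$.

Put $\eta=(1-\rho)/4$. Choose $R_0$ so large that, for $R\ge R_0$,

$$\omega(R,\lambda_M)\ge1,\qquad \lambda_{i+1}+\dots+\lambda_M\le\eta\rho\lambda_i\quad(1\le i<M).$$

For $l\ge0$ let $R_l=R_0+l$ and $\tau_{l,0}=2$. For $1\le i\le M$ let $\tau_{l,i}$ be the integer power of $\rho$ in $(\rho\lambda_i(R_l),\lambda_i(R_l)]$. Then

$$\tau_{l,i+1}+\dots+\tau_{l,M}\le\eta\tau_{l,i}\quad(1\le i\le M),\qquad \sum_l\tau_{l,M}<\infty, \tag{18}$$

where the second relation uses the failure of (16). Starting from $a_0=R_0$ and $\Phi_0=0$, define

$$z_{l,0}=a_l,\qquad z_{l,i+1}=z_{l,i}+\tau_{l,i}\ \ (0\le i\le M),\qquad a_{l+1}=z_{l,M+1},\qquad \Phi_{l+1}=\Phi_l-\tau_{l,M}.$$

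*The function.* Take smooth functions $\chi_0,\chi_1$ with values in $[0,1]$. Let $\chi_0$ be supported in $[-1,1]$ and equal to $1$ near $0$. Let $\chi_1$ vanish on $(-\infty,1]$ and equal $1$ on $[\frac32,\infty)$. Set

$$B(x)=-\sum_{l\ge0}\tau_{l,M}\,\chi_1(x-a_{l+1}).$$

Then $B=\Phi_l$ on $J_l=[a_l+\frac32,\,a_{l+1}+1]$. For $1\le i\le M+1$ define the wells

$$h_{l,i}(x)=\big(\tau_{l,i-1}+\vartheta_i(x-z_{l,i})\big)\,\chi_0\Big(\frac{x-z_{l,i}}{\eta\,\tau_{l,\min\{i,M\}}}\Big),$$

where $\vartheta_1=\dots=\vartheta_M=1$ and $\vartheta_{M+1}=2$. By (18) their supports are disjoint, and those with index $l$ lie in $J_l$. The function $f=B-\sum_{l,i}h_{l,i}$ is smooth and bounded. For $l\ge1$ and $1\le i\le M$,

$$f(a_l)=\Phi_l,\qquad f'(a_l)=-2,\qquad f(z_{l,i})=\Phi_l-\tau_{l,i-1},\qquad f'(z_{l,i})=-1.$$

*The modulus.* Fix a well $h=h_{l,i}$. Put $\lambda=\lambda_{\min\{i,M\}}(R_l)$ and $W=\omega(R_l,\lambda)\ge1$. By (15), $\tau_{l,i-1}\le4\lambda W$. Thus $|h'|\le CW$ and $|h''|\le CW/\lambda$, with $C$ independent of $l$ and $i$. By monotonicity and concavity of $\omega$,

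$$|h'(x)-h'(y)|\le CW\min\{1,|x-y|/\lambda\}\le C\,\omega(R_l,|x-y|).$$

If $|x|,|y|\le R$, at most two wells contribute to $f'(x)-f'(y)$, and each of them has $R_l\le R$.

The function $B'$ is bounded, Lipschitz continuous and zero on $(-\infty,R_0]$. For $R\ge R_0$ we have $\omega(R,1)\ge1$, and so $\omega(R,t)\ge\min\{1,t\}$. Hence $B'$ also satisfies a bound of the form (17). This proves (17).

*The run.* Start at $x_0=a_1$. We show by induction that the iterates are the points $z_{l,i}$, $l\ge1$, $0\le i\le M$, in increasing order. At $z_{l,i}$ the memory window contains $a_l$. Its other members are points $z_{l-1,j}$ or $z_{l,j}$ with $1\le j\le M$, and their values are at most $\Phi_l$. So the reference value is $\Phi_l$.

At $a_l$ the first trial length is $2$. It passes by (11), because $\tau_{l,0}=2>4\sigma$.

At $z_{l,i}$ with $1\le i\le M$, the trial lengths are $1,\rho,\rho^2,\dots$. By (18), all wells with index $l$ vanish to the right of $z_{l,i}+(1+2\eta)\tau_{l,i}$, and $1+2\eta<1/\rho$. A trial length in $[\tau_{l,i}/\rho,1]$ therefore leads to a point of $J_l$ where $f=\Phi_l$, and it fails. The length $\tau_{l,i}$ gives the value $\Phi_l-\tau_{l,i}$ and passes. This completes the induction, and $|g_k|\in\{1,2\}$ for all $k$.

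(iii) Here $t_k\le|g_k|/L_k\le1/L_k$. If $x_0=1+\sum_k1/L_k$, then $x_k\ge1$ and $\theta_k\ge1/\sqrt2$ for all $k$. □

**Corollary 3.1** *Let $\omega(R,t)=H(R)t^\nu$, where $0<\nu\le1$ and $H\ge1$ is nondecreasing. Then (16) is equivalent to*

$$\int_0^\infty H(R)^{-(1-(1+\nu)^{-M})/\nu}\,dR=\infty.$$

*For $\nu=1$ and $H(R)=(1+R)^p$, $p\geq0$, this is (7).*

*Proof* The numbers $z_i=H^{1/\nu}\lambda_i$ satisfy $z_i+z_i^{1+\nu}=z_{i-1}$ and $z_0\ge1$. So $z_0,\dots,z_M$ have a positive lower bound depending only on $M$ and $\nu$. Hence $z_i^{1+\nu}\le z_{i-1}\le Cz_i^{1+\nu}$, and $z_M$ lies between two constant multiples of $z_0^{(1+\nu)^{-M}}$. Now use $\lambda_M=H^{-1/\nu}z_M$. □

**Corollary 3.2** *In Theorem 3.1(i), suppose also that $\theta_k\ge\tau_0\|g_k\|$ for some $\tau_0>0$. Then $\liminf_k\|g_k\|=0$.*

This is immediate from (5).

## 4 Convergence rate

In this section

$$\omega(R,t)=(1+R)^pt,\qquad p\ge0,\qquad \beta=1-2^{-M}. \tag{19}$$

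Let $N(\epsilon)$ be the first $k$ with $g_k=0$ or $\theta_k<\epsilon$, and let $N(\epsilon)=\infty$ if there is none.

**Lemma 4.1** *Assume (H2)$_\omega$ with (19). If $\|x_k\|+t_k/\rho\le R$, then*

$$t_k\ge\theta_k\min\Big\{\frac1{L_k},\ \frac{\rho(1-\sigma)}{A(1+R)^p}\Big\}.$$

*Proof* Suppose $t_k<\theta_k/L_k$. For small $t>0$ we have $f(x_k+tv_k)<f_k-\sigma\theta_kt$. By (12), equality holds for some $t\in(0,t_k/\rho)$. The corresponding point lies in $\mathcal L$, so (8) gives $(1-\sigma)\theta_k\le A(1+R)^pt$. □

**Theorem 4.1** (i) *Assume (H1), (H2)$_\omega$ with (19), and $L_k\le U_0$. Then, for $0<\epsilon\le1$,*

$$N(\epsilon)\le\begin{cases}C\,\epsilon^{-(2+p)/(1-p\beta)},&p\beta<1,\\ \exp\big(C\epsilon^{-1-2\beta}\big),&p\beta=1.\end{cases} \tag{20}$$

*The constant depends only on $A,p,M,\sigma,\rho,\mu,U_0,\Delta$ and $\|x_0\|$.*

(ii) *Let $M\ge1$, use full memory, and let*

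$$f(\xi,w)=(1+\xi^2)^{p/2}\|w\|^2,\qquad (\xi,w)\in R^1\times R^2. \tag{21}$$

*There is a starting point for which (H1) and (H2)$_\omega$ hold and the following is true. For every small $\epsilon$, descent directions and numbers $L_k\in[\epsilon^2,2]$ can be chosen so that the reverse of (20) holds, with another positive constant, if $p\beta\le1$, and so that $N(\epsilon)=\infty$ if $p\beta>1$.*

*Proof* All constants in this proof are independent of $\epsilon$.

(i) For $k<N(\epsilon)$, (13) gives $t_k\le T:=\Delta/(\kappa\epsilon)$. Put

$$a=1+\|x_0\|+(M+1)T/\rho\le C/\epsilon,\qquad \Lambda_k=A(a+S_k)^p\ge1.$$

Fix $k$ with $k+M<N(\epsilon)$, and scale the gaps by $z_i=\Lambda_ke_i/(\kappa\epsilon)^2$. By (8) and (14), $e_{i-1}\le e_i+\Lambda_kt_{k+i}^2$, and therefore $z_{i-1}\le z_i+z_i^2$.

Lemma 4.1 gives $t_k\ge c\epsilon/\Lambda_k$, so $z_0\ge c$. It follows in turn that $z_i\ge c$, that $z_{i-1}\le Cz_i^2$, and that $z_i\ge cz_0^{2^{-M}}$ for all $i\le M$. Since $\kappa\epsilon t_k\le e_0\le\Delta$, we obtain from (14)

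$$D_k\ge\frac{c\epsilon^2}{\Lambda_k},\qquad D_k\ge c\Big(\frac{\epsilon^2}{\Lambda_k}\Big)^{\beta}e_0^{2^{-M}}\ge c\,\epsilon^{1+2\beta}\Lambda_k^{-\beta}t_k.$$

Sum both inequalities over $k<K$, where $K\le N(\epsilon)-M$ is finite. By (13),

$$K\le C\epsilon^{-2}(a+S_K)^p,\qquad \int_a^{a+S_K}s^{-p\beta}ds\le C\epsilon^{-1-2\beta}.$$

The second inequality bounds $a+S_K$ by $C\epsilon^{-(1+2\beta)/(1-p\beta)}$ if $p\beta<1$, and by $\exp(C\epsilon^{-1-2\beta})$ if $p\beta=1$. The first then gives (20), because

$$2+\frac{p(1+2\beta)}{1-p\beta}=\frac{2+p}{1-p\beta}.$$

(ii) Write $q(\xi)=(1+\xi^2)^{p/2}$. Choose $\eta\in(0,\frac14]$ with $(1+\eta)^p\le\frac43$ and $p\eta\le\frac12$. Start at a point with $\xi=1/\eta$ and $f_0=2$. The level set lies in the convex set $\|w\|^2\le2$, where $\|\nabla^2f\|\le C(1+|\xi|)^p$. So (H1) and (H2)$_\omega$ hold.

Let $\epsilon\le\min\{\eta,\rho\}$ be small. A cycle begins at a point $(\xi,w)$ with $\xi\ge1/\eta$ whose value $F\in[\frac32,2]$ equals the reference value. It has $M+1$ steps, during which the reference value remains $F$.

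*The long step.* Let $\ell=\eta\min\{\xi,1/\epsilon\}\in[1,1/(4\epsilon)]$ and $d_k=(\ell,-w/2)$. Then

$$-g_k^Td_k=F\Big(1-\frac{\ell q'(\xi)}{q(\xi)}\Big)\in\Big[\frac F2,F\Big],\qquad 1\le\|d_k\|^2\le2\ell^2.$$

Hence $\theta_k\ge\epsilon$. Take $L_k=-g_k^Td_k/\|d_k\|^2\in[\epsilon^2,2]$, so that $s_k=1$. The value at $x_k+d_k$ lies in $[F/4,F/3]$, and this first trial passes by (11). Write the new value as $F-e_0$, where $1\le e_0\le\frac32$, and put $Q=q(\xi+\ell)$.

*The short steps.* At a point $x$ with first coordinate $\xi+\ell$ and $f(x)\ge\frac14$, we have $\|\nabla_wf\|=2\sqrt{Qf}\ge1$. So there is a unit vector $v$ in the $w$-plane with

$$f(x+tv)=f(x)-\epsilon t+Qt^2. \tag{22}$$

Use such a direction in each of the next $M$ steps. For $1\le i\le M$ put $\tau_i=\sqrt{e_{i-1}/Q}$ and $e_i=\epsilon\tau_i$. Then

$$e_i=\frac{\epsilon^2}QZ^{2^{-i}},\qquad Z=\frac{Qe_0}{\epsilon^2}\ge\epsilon^{-2},$$

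so the $e_i$ decrease. In the $i$th short step take $L_k=\epsilon\rho^j/\tau_i$, with the least $j\ge0$ for which $L_k\le1$. Then $L_k\ge\min\{\rho,\epsilon/2\}\ge\epsilon^2$, and $\tau_i$ is a trial length.

By (22), the length $\tau_i$ changes the value from $F-e_{i-1}$ to $F-e_i=F-\epsilon\tau_i$, so it passes. For $t\ge\tau_i/\rho$,

$$f(x+tv)-F\ge t\big((1-\rho^2)Qt-\epsilon\big)\ge\epsilon t\big((1-\rho^2)Z^{2^{-M}}-1\big)\ge0$$

when $\epsilon$ is small. Thus all longer trials fail.

The cycle ends with the value $F-e_M$. This is the largest value in the new window, and

$$e_M\le2\epsilon^{2\beta}(\xi+\ell)^{-p\beta}.$$

*Counting.* Repeat the cycle as long as $F\ge\frac32$. At most $C\log(1/\epsilon)$ cycles begin with $\xi<1/\epsilon$, and the others have $\ell=\eta/\epsilon$. When the first coordinate has reached $\Xi$, the total decrease of $F$ is therefore at most

$$C\epsilon^{2\beta}\log(1/\epsilon)+C\epsilon^{1+2\beta}\int_1^\Xi s^{-p\beta}ds.$$

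If the cycles never stop, then $N(\epsilon)=\infty$. If they stop at $\Xi$, the decrease exceeds $\frac12$. Since $\beta\ge\frac12$, for small $\epsilon$ this requires

$$\int_1^\Xi s^{-p\beta}ds\ge c\,\epsilon^{-1-2\beta}.$$

For small $\epsilon$ this is impossible if $p\beta>1$. It gives $\Xi\ge c\epsilon^{-(1+2\beta)/(1-p\beta)}$ if $p\beta<1$, and $\Xi\ge\exp(c\epsilon^{-1-2\beta})$ if $p\beta=1$.

When the cycles stop we still have $f\ge1$. Continue with $L_k=1$ and directions as in (22) while $f\ge\frac14$. Each such step lowers $f$ by at most $\epsilon^2/(4Q)$, and $Q\ge\Xi^p$. Hence $N(\epsilon)\ge3\Xi^p/\epsilon^2$, which is the required bound. □

**Corollary 4.1** *Let $r\ge2$ be even. Conclusion (5) holds for all polynomials of degree at most $r$ that are bounded below, in all dimensions and for all infinite runs satisfying (6) with some $u_0,U_0$, if and only if*

$$M=0,\qquad\text{or}\qquad r=2,\qquad\text{or}\qquad (r,M)=(4,1).$$

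*Proof* Such a polynomial satisfies (H2)$_\omega$ with $p=r-2$, and the listed cases are those in which $p\beta\le1$. Theorem 3.1(i) and Corollary 3.1 apply to them. In the other cases, (21) is a polynomial of degree $r$ and Theorem 4.1(ii) applies. □

**Remark 4.1** For quartics, the bound is $O(\epsilon^{-4})$ when $M=0$. The worst case is $\exp(\Theta(\epsilon^{-2}))$ when $M=1$, and infinite when $M\ge2$. The lower bounds of Theorem 4.1 use the freedom to choose the directions, and estimates $L_k$ whose lower bound depends on $\epsilon$. We do not claim that (20) is sharp for steepest descent or for a fixed $u_0$.

## 5 Choice of the estimates

### 5.1 Parametric estimation

The runs constructed above return almost exactly to the reference value. On a polynomial, a small random change of $L_k$ makes this unlikely. The proof uses the classical observation, familiar from Cartan's lemma, that a polynomial can be small only near its roots.

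**Theorem 5.1** *Let $f$ be a polynomial of degree $r\ge2$ that is bounded below, and let $M$ be arbitrary. Let $\zeta_0,\zeta_1,\dots$ be independent and uniform on $[0,\delta]$, where $0<\delta\le\log(1/\rho)$. Use*

$$L_k=\hat L_k\exp(\zeta_k),$$

*where $\hat L_k>0$, $d_k$ and $m(k)$ are measurable functions of $\zeta_0,\dots,\zeta_{k-1}$. Then $\mathbb E\sum_k\theta_kt_k<\infty$, and the following hold almost surely.*

(i) *If the run is infinite and $\sum_k1/\hat L_k=\infty$, then (5) holds.*

(ii) *If $\hat L_k\le U_0$ for all $k$, then $\sup_{0<\epsilon\le1}\epsilon^rN(\epsilon)<\infty$.*

*Proof* If the algorithm stops, keep the iterate fixed from then on and put $\theta_k=t_k=m(k)=0$. Relations (13) and (14) remain valid. Let $\eta=\min\{\frac12,\delta/(6r)\}$. Fix $k$ and $1\le i\le M$. We claim that

$$\mathbb P\big(e_i\ge\eta^re_{i-1}\mid\zeta_0,\dots,\zeta_{k+i-1}\big)\ge\tfrac12. \tag{23}$$

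This is clear if $e_{i-1}=0$ or the algorithm has stopped. Otherwise consider the polynomial $P(t)=F_k-f(x_{k+i}+tv_{k+i})$, which is determined by the conditioning variables. We have $P(0)=e_{i-1}$ and $P(t_{k+i})=e_i\ge0$. Write

$$P(t)=e_{i-1}\prod_j(1-t/z_j),$$

with at most $r$ nonzero complex roots $z_j$. If $t>0$ and $|P(t)|<\eta^re_{i-1}$, then $|1-t/z_j|<\eta$ for some $j$, so $t/|z_j|\in(1-\eta,1+\eta)$. Hence $\log t$ lies in a set of measure at most

$$r\log\frac{1+\eta}{1-\eta}\le3r\eta\le\frac\delta2.$$

The logarithm of each trial length is conditionally uniform on an interval of length $\delta$. These intervals have disjoint interiors, since $\delta\le\log(1/\rho)$. So the probability that any of these logarithms falls in the exceptional set is at most $\frac12$. This proves (23).

Apply (23) for $i=1,\dots,M$. Given $\zeta_0,\dots,\zeta_k$, with probability at least $2^{-M}$ all gaps are at least $\eta^{rM}e_0$. By (14),

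$$\mathbb E D_k\ge2^{-M}\eta^{rM}\kappa\,\mathbb E(\theta_kt_k).$$

By (13), $W=\sum_k\theta_kt_k$ has finite expectation, and so it is finite almost surely.

If an infinite run with $W<\infty$ violates (5), then $\sum t_k<\infty$. Lemma 3.2 gives $\sum1/L_k<\infty$, and hence $\sum1/\hat L_k<\infty$. This proves (i).

For (ii), let $k<N(\epsilon)$. Then $S_{k+1}\le W/\epsilon$. Lemma 4.1 with $p=r-2$ and $R=\|x_0\|+W/(\rho\epsilon)$ gives $\theta_kt_k\ge c\epsilon^2(1+R)^{2-r}$. Therefore $N(\epsilon)\le CW(1+R)^{r-2}\epsilon^{-2}$. □

For general $C^1$ functions, one can instead limit the growth of the step lengths. This device is borrowed from trust region methods, and a cap on the step length is also the basis of the stabilized Barzilai–Borwein method [2]. Fix $\Gamma\ge1$, $U_0\ge0$, an integer $J\ge1$ and $L_0>0$. For $k\ge1$ let

$$L_k=\max\Big\{\hat L_k,\frac{\theta_k}{\Gamma t_{k-1}}\Big\},\qquad 0\le\hat L_k\le U_0+\max_{1\le i\le\min\{J,k\}}\frac{\|g_{k-i+1}-g_{k-i}\|}{t_{k-i}}. \tag{24}$$

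The secant estimates (68)–(71) of [13] are admissible as $\hat L_k$ without truncation.

**Theorem 5.2** *Let $f$ be continuously differentiable and bounded below. For every $M$, each infinite run of Algorithm (D) with (24) satisfies (5).*

*Proof* Suppose that $\theta_k\ge\epsilon>0$ for all $k$. Since $t_k\le\theta_k/L_k\le\Gamma t_{k-1}$, (14) gives $D_k\ge\kappa\epsilon\Gamma^{-M}t_{k+M}$. Thus $\sum t_k<\infty$ by (13). By Lemma 3.2, for large $k$,

$$t_k=\min\{\theta_k/\hat L_k,\ \Gamma t_{k-1}\},$$

where $\theta_k/0=\infty$. Put $\underline t_k=\min_{1\le i\le J}t_{k-i}$. The iterates converge, so $g_{k+1}-g_k\to0$, and (24) gives $\hat L_k\underline t_k\to0$. Hence $t_k\ge\underline t_k$ for large $k$. The positive sequence $\{\underline t_k\}$ is then eventually nondecreasing, which contradicts $t_k\to0$. □

### 5.2 A polynomial example with a constant estimate

We finally show that failure on polynomials does not depend on special directions or on varying $L_k$. For $(\xi,y)\in R^2$ let

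$$u=\xi^6(y^2-1),\qquad \phi(u)=u^2(3u^2-8u+6),\qquad f(\xi,y)=(1+\xi^{-2})\phi(u). \tag{25}$$

Since $\xi^2$ divides $u^2$ and $\phi\ge0$, this defines a nonnegative polynomial.

**Theorem 5.3** *Fix any admissible $\sigma,\rho,\mu$ and any $M\ge1$. For the polynomial (25) there is a starting point such that the run with $d_k=-g_k$, $L_k\equiv\frac12$ and full memory has $\|g_k\|\ge\rho/2$ for all $k$.*

*Proof* We work in the region $\xi\ge X$, with $X$ large. All $O$ and $o$ terms are uniform in this region as $X\to\infty$. We have $\phi'(u)=12u(u-1)^2$, $\phi(1)=1$, and

$$f_y=2(1+\xi^{-2})\xi^6y\,\phi'(u),\qquad f_\xi=-2\xi^{-3}\phi(u)+6(1+\xi^{-2})u\phi'(u)/\xi.$$

Put $G=|f_y|$. The trial step sizes are $\alpha=2\rho^j$, $j\ge0$.

Call a point *high* if $u\ge1$ and $\frac12\le G\le2$. At a high point $\phi'(u)\le\xi^{-6}$, so $u-1\le\xi^{-3}$ and

$$|y|=1+o(1),\qquad f=1+\xi^{-2}+O(\xi^{-9}),\qquad f_\xi=-(2+o(1))\xi^{-3},\qquad yf_y>0. \tag{26}$$

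Call a point *low* if $-1\le u\le0$ and $\rho/2\le G\le2$. At a low point $u=O(\xi^{-6})$ and

$$|y|=1+o(1),\qquad f=O(\xi^{-12}),\qquad f_\xi=O(\xi^{-13}),\qquad yf_y<0. \tag{27}$$

Consider starting points $(X,y_0)$. We construct nested compact intervals $I_l$ with the following properties for $y_0\in I_l$:

- the step sizes $\alpha_0,\dots,\alpha_{2l-1}$ do not depend on $y_0$, and those of even index equal $2$;
- the points $x_0,\dots,x_{2l}$ are alternately high and low;
- $G(x_{2l})$ takes every value in $[\frac12,2]$ as $y_0$ runs through $I_l$.

In particular, $x_{2l}$ is continuous in $y_0$ on $I_l$. We repeatedly use the fact that a continuous function on an interval that takes values $a<b$ maps some compact subinterval onto $[a,b]$.

Let $I_0$ be the set of $y_0>1$ for which $(X,y_0)$ is high. Suppose that $I_l$ has been constructed. The sign of $y$ at $x_{2l}$ is constant on $I_l$, and by symmetry we take it to be positive.

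*From high to low.* The step size $2$ changes $\xi$ to $\xi+(4+o(1))\xi^{-3}$ and $y$ to $y-2G$. On $I_l$, the new $y$ takes values near $0$ and near $-3$. Pass to a subinterval on which it ranges over $[-1,-\frac12]$, and then to one on which the new $u$ ranges over $[-1,0]$. There the new $G$ takes the value $0$ and values above $2$. On a further subinterval it ranges over $[\rho/2,2]$, and the new point is low.

On this subinterval the old $G$ is $1+o(1)$. The decrease required in (11) is $2\sigma+o(1)$, whereas $f$ falls by $1+o(1)$. Since $\sigma<\frac12$, the step is accepted.

By (26) and (27), each step from a high point raises $\xi^4$ by $16+o(1)$, and each step from a low point changes it by $o(1)$. So the iterates stay in $\xi\ge X$, and at $x_{2l+1}$,

$$\xi=(1+o(1))\bar\xi,\qquad \bar\xi=(X^4+16(l+1))^{1/4},$$

uniformly in $l$ and $y_0$.

*From low to high.* By (27), a step of size $\alpha\le2$ from $x_{2l+1}$ increases $|y|$ by $\alpha G$ and changes $u$ to

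$$u'=(1+o(1))\big[u+\xi^6\alpha G(2|y|+\alpha G)\big]. \tag{28}$$

Let $\alpha$ be the trial size with $1\le2\bar\xi^6\alpha<1/\rho$. It does not depend on $y_0$, and it gives $u'=2\bar\xi^6\alpha G+o(1)$. As $G$ ranges over $[\rho/2,2]$, $u'$ takes values below $1$ and above $\frac32$. Pass to a subinterval on which $u'$ ranges over $[1,\frac32]$. There the new $G$ takes the value $0$ and values above $2$. Let $I_{l+1}$ be a further subinterval on which it ranges over $[\frac12,2]$.

On $I_{l+1}$ the new point is high, so $2\xi^6\alpha G=1+o(1)$. It remains to check that the line search selects $\alpha$. By (28), every larger trial size gives $u'\ge1/\rho-o(1)$. Then $f\ge\phi(1/\rho)-o(1)$, which exceeds $f_0=1+o(1)$, so that trial fails.

By (26), the new high value lies below $f_{2l}$ by $(8+o(1))\xi^{-6}$. The decrease required in (11) is $\sigma\alpha\|g_{2l+1}\|^2\le\xi^{-6}$. Since $M\ge1$, we have $F_{2l+1}\ge f_{2l}$, so $\alpha$ passes.

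This completes the induction. Any $y_0\in\bigcap_lI_l$ gives a run of high and low points, at all of which $\|g_k\|\ge\rho/2$. □

## 6 Conclusion

For objectives that are bounded below, the convergence theorem of Shi and Wang remains true when uniform continuity of the gradient is replaced by (H2)$_\omega$ with the integral test (16), and the bounds (6) by $\sum1/L_k=\infty$. The test cannot be weakened for any modulus or memory length. Longer memory lowers the admissible growth exponent of the local Lipschitz constant, from $2$ at $M=1$ towards $1$ as $M\to\infty$.

Beyond the threshold, the method can fail even on polynomials. A random perturbation of $L_k$ prevents this almost surely for polynomials, and the safeguard (24) prevents it for all $C^1$ functions that are bounded below.

Two questions remain open here. One is the least degree of a polynomial on which steepest descent with a constant $L_k$ can fail. The other is whether the starting points of such runs can have positive measure.
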